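\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sV}{\mathcal{V}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Hel}{Hel}

\title[Learning Coefficients of Higher Order Factor Analysis Models]{Learning Coefficients of Higher Order\\ Factor Analysis Models}
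\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62R01, 62H25, 62F15}
\keywords{factor analysis, higher order cumulants, independent component analysis, real log canonical threshold, model selection}

\begin{document}

\begin{abstract}
In factor analysis, $p$ observed variables are modelled as noisy linear combinations of $m$ independent hidden factors. If $m$ exceeds the true number $s$ of factors, the model is singular, and Bayesian model selection is governed by a learning coefficient rather than by the dimension. We compute the learning coefficients of the $k$th-order factor analysis model for all $k\ge3$ and all $s\le m<p$, assuming that the true factors are non-Gaussian up to order $k$ and that the true loadings satisfy an explicit generic rank condition. Each redundant factor contributes exactly $p/4$, for every $k$. The same holds for all compact families of factor and noise laws that are parametrized in a bi-Lipschitz way by finitely many cumulants. Under moment and smoothness conditions, this gives the asymptotics of the marginal likelihood of overfitted noisy independent component analysis. For $(s,m)\neq(0,p-1)$ we also determine what the posterior does with the redundant factors. It shrinks them to zero at rate $n^{-1/4}$, unless the factor laws have exactly one shape parameter and a true factor satisfies a divisibility condition. Third-order models and gamma factors can meet this condition, and then copies of a true factor keep a nonvanishing posterior probability.
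\end{abstract}

\maketitle

\section{Introduction}

Factor analysis explains the dependence among the coordinates of an observed random vector $X\in\R^p$ through a shorter vector $Y\in\R^m$ of hidden variables, the \emph{factors}. One writes
\begin{equation}\label{eq:model}
X=\Lambda Y+\varepsilon\,,
\end{equation}
where $\Lambda\in\R^{p\times m}$ is the matrix of \emph{loadings}, and the coordinates of $Y$ and of the noise $\varepsilon$ are centered and mutually independent. The classical theory takes $Y$ and $\varepsilon$ to be Gaussian and studies the covariance matrix of $X$, see \cite{AR56,DSS07}. Without Gaussianity, \eqref{eq:model} is also known as noisy independent component analysis, and higher cumulants can be used to recover $\Lambda$ with no rotational ambiguity \cite{Moo85,Com94,BR09}. Ardiyansyah and Sodomaco \cite{AS22} introduced the \emph{$k$th-order factor analysis model}, which consists of the cumulant tensors of orders $2,\dots,k$ of the vectors \eqref{eq:model}, and they studied its dimension for $m<p$.

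Their motivation is model selection, since the dimension is the penalty in criteria such as the BIC \cite{Sch78}. To select the number of factors, however, one has to evaluate an $m$-factor model on data generated by $s<m$ factors. There the parametrization is singular, and the BIC does not approximate the logarithm of the marginal likelihood. In Watanabe's theory \cite{Wat09}, half of the dimension is replaced by the \emph{learning coefficient} $\ell$, which is a real log canonical threshold. These numbers are the input of the singular BIC of Drton and Plummer \cite{DP17}, and they are known exactly for few models, such as reduced rank regression \cite{AW05}. For Gaussian factor analysis, Drton, Gross, Kosta, Leykin, McCormack, Sullivant and Windisch \cite[Theorem 1.1]{DGK25} proved that at a generic $s$-factor covariance matrix
\begin{equation}\label{eq:gaussian}
\ell=\frac{p(m+2)+s(p-m+1)}{4}\qquad\text{if }\binom{p-m+1}{2}\ge p\,.
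\end{equation}
See also \cite{DMW26} for probabilistic principal component analysis, and \cite{NH26} for the consistency of the BIC with the Gaussian likelihood. We are not aware of an earlier computation for overfitted non-Gaussian models.

In this paper we solve this problem for all $k\ge 3$ and in the whole range $s\le m<p$ considered in \cite{AS22}. We assume that every true factor has a nonzero cumulant of some order between $3$ and $k$, and that the true loading matrix keeps rank $s$ after deleting any $m-s+1$ rows. On a compact parameter set containing the truth in its interior, we prove that
\begin{equation}\label{eq:intro}
\ell=\frac{d_s}{2}+\frac{p\,(m-s)}{4}\,,
\end{equation}
where $d_s$ is the number of parameters of the $s$-factor model. The multiplicity is one, except possibly for $(s,m)=(0,p-1)$. Thus a redundant factor costs $\frac p4\log n$. In comparison, the BIC of the $k$th-order model charges $\frac{p+k-2}{2}\log n$, and the Gaussian cost given by \eqref{eq:gaussian} is $\frac{p-s}{4}\log n$. The cost does not depend on the laws of the factors: \eqref{eq:intro} holds whenever the cumulants up to order $k$ are bi-Lipschitz functions of the parameters of these laws and of the noise. We derive the corresponding expansion of the marginal likelihood, both for a quasi-likelihood based on sample cumulants and, under moment and smoothness conditions, for the actual likelihood.

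Our estimates also locate the posterior mass when $(s,m)\ne(0,p-1)$. For overfitted mixtures, Rousseau and Mengersen \cite{RM11} showed that the prior decides whether the extra components are emptied or duplicate the true ones. Here we only use prior densities bounded above and below, and the decision is made by the number $q$ of shape parameters of a factor. If $q\neq1$, the redundant loadings are of order at most $n^{-1/4}$. If $q=1$, splitting a true factor into its convolution roots can be exactly as cheap as emptying a factor. So duplicates can survive in the third-order model and for gamma factors of unknown shape, while they disappear for a fixed factor law and in the $k$th-order model with $k\ge4$.

The difficult half of \eqref{eq:intro} is the lower bound on $\ell$, because it involves all $m$-factor representations of the true cumulants. These include nonminimal symmetric tensor decompositions, and the rotational invariance used in the Gaussian case is no longer available. We avoid classifying them. Instead we attach commuting diagonal matrices to every approximate representation, in the spirit of the commuting extensions used in cubature \cite{DST05}. We then prove a quantitative form of the nullity bound of Chern and Kuiper \cite{CK52} for flat bilinear forms. It shows that the volume gained by an exotic representation inside the true factor space is outweighed by the volume lost in the transverse directions.

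Section \ref{sec:prelim} introduces the models and reduces the statistical questions to volume estimates. In Section \ref{sec:main} we compute the learning coefficients in Theorem \ref{thm:main}, we expand the marginal likelihood in Theorem \ref{thm:evidence}, and we describe the posterior in Theorem \ref{thm:posterior}.

\section{Preliminaries on factor families and learning coefficients}\label{sec:prelim}

We begin with some conventions.

\begin{notation}
We write $[n]=\{1,\dots,n\}$, and $e_1,e_2,\dots$ are the standard basis vectors. Euclidean norms are denoted by $|\cdot|$, and Lebesgue measure by $\vol$, with $\vol(\R^0)=1$. The $\alpha$th largest eigenvalue of a symmetric matrix $P$ is $\ev_\alpha(P)$. The constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the model and on the true parameter. They never depend on the varying parameter $\theta$ or on the scale $t>0$, which is taken sufficiently small.
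\end{notation}

We normalize the factors to have variance one. Let $\lambda_j$ be the $j$th column of $\Lambda$, and let $\delta_j^{(r)}$ be the $r$th cumulant of $Y_j$. The $r$th cumulant tensor of \eqref{eq:model} is $\sum_j\delta_j^{(r)}\lambda_j^{\otimes r}+\sE^{(r)}$, where $\sE^{(r)}$ is the diagonal cumulant tensor of the noise \cite[Section 2]{AS22}.

\begin{definition}\label{def:family}
Let $k\ge3$. A \emph{factor family of order $k$} consists of a closed ball $B\subset\R^p$ centered at the origin, compact sets $H\subset\R^q$ and $N\subset\R^{q_0}$ with nonempty interior, and bi-Lipschitz embeddings
\[
H\ni\eta\longmapsto\delta(\eta)=\big(\delta^{(3)}(\eta),\dots,\delta^{(k)}(\eta)\big)\in\R^{k-2}\,,\qquad N\ni\nu\longmapsto\big(\sE^{(2)}(\nu),\dots,\sE^{(k)}(\nu)\big)\,,
\]
where $\sE^{(r)}(\nu)\in\mathrm{Sym}^r(\R^p)$ is diagonal. We allow $q=0$ and $q_0=0$, and we set $\delta^{(2)}\equiv1$. The \emph{$m$-factor model} of the family has parameter set $\Theta_m=B^m\times H^m\times N$ and parametrization
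\[
\varphi_m(\Lambda,\eta,\nu)\coloneqq\Big(\sum_{j=1}^m\delta^{(r)}(\eta_j)\,\lambda_j^{\otimes r}+\sE^{(r)}(\nu)\Big)_{r=2}^k\,.
\]
Its number of parameters is $d_m\coloneqq m(p+q)+q_0$.
\end{definition}

\begin{example}\label{ex:families}
We have three cases in mind.
\begin{itemize}
\item[$(a)$] In the \emph{full $k$th-order model} all cumulants are free. The two embeddings are inclusions, $q=k-2$ and $q_0=(k-1)p$. This is the model of \cite{AS22} on a compact parameter set.
\item[$(b)$] If all factors have the same known law, for instance Laplace or logistic, then $q=0$.
\item[$(c)$] Let $(\xi_u)_{u\ge0}$ be a centered non-Gaussian L\'evy process such that $\xi_1$ has variance one and finite cumulants $\kappa_r$ of all orders. Its \emph{convolution family} consists of the laws of $\xi_\eta/\sqrt\eta$, for $\eta$ in a compact interval $H\subset(0,\infty)$. Here $q=1$ and $\delta^{(r)}(\eta)=\kappa_r\,\eta^{1-r/2}$. Any $k\ge4$ can be used, since $\kappa_4>0$. The standardized gamma laws are an example.
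\end{itemize}
\end{example}

\begin{remark}
For the full model, $d_m=(k-1)p+(k-2)m+pm$. This exceeds the value in \cite[Theorem 3.1]{AS22} by $\binom m2$, because $\Lambda$ is taken lower-triangular there. A rotation of the factors does not in general keep their higher cumulants diagonal, so for $k\ge3$ that normalization defines a submodel. We leave $\Lambda$ unrestricted.
\end{remark}

\begin{definition}\label{def:admissible}
Let $0\le s\le m<p$. An interior point $\theta^*=(\Lambda^*,\eta^*,\nu^*)$ of $\Theta_s$ is \emph{$m$-admissible} if
\begin{itemize}
\item[(A1)] the matrix $\Lambda^*$ has rank $s$ after the deletion of any $m-s+1$ rows;
\item[(A2)] for every $i\in[s]$ there is an order $r_i\in\{3,\dots,k\}$ with $\delta^{(r_i)}(\eta_i^*)\neq0$.
\end{itemize}
We write $\varphi^*\coloneqq\varphi_s(\theta^*)$ and $\gamma_i^{(r)}\coloneqq\delta^{(r)}(\eta_i^*)$.
\end{definition}

Condition (A1) is a row deletion property of the kind introduced in \cite{AR56}. Since $m<p$, it holds whenever all $s\times s$ minors of $\Lambda^*$ are nonzero. It says that the columns $\lambda_i^*$ together with any $m-s+1$ standard basis vectors are linearly independent. Condition (A2) excludes at most one point of $H$.

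\begin{definition}
The \emph{tube} around the fiber of $\varphi^*$ is
\[
T(t)\coloneqq\{\theta\in\Theta_m: |\varphi_m(\theta)-\varphi^*|\le t^2\}\,.
\]
The \emph{learning coefficient} is $\ell\coloneqq\lim_{t\to0}\log\vol T(t)/(4\log t)$. It has \emph{multiplicity} $\mu$ if $\vol T(t)\asymp t^{4\ell}\log(1/t)^{\mu-1}$.
\end{definition}

For analytic parametrizations on semianalytic sets, $(2\ell,\mu)$ is the real log canonical threshold of the ideal generated by $\varphi_m-\varphi^*$, with its multiplicity \cite{Wat09,Lin17}. We work directly with volumes, so analyticity will not be needed.

\begin{definition}\label{def:settings}
Let $\Pi$ be a prior on $\Theta_m$ whose density is bounded above and away from zero. We observe $n$ independent copies of a centered vector $X$, in one of two settings.
\begin{itemize}
\item[(Q)] The vector $X$ has finite moments of order $2k$, and its cumulants of orders $2,\dots,k$ are $\varphi^*$. With $\widehat\varphi_n$ the sample cumulants, $L_n(\theta)\coloneqq\exp(-\frac n2|\widehat\varphi_n-\varphi_m(\theta)|^2)$, for any fixed Euclidean norm. This is a quasi-likelihood in the sense of \cite{Kim02,CH03}.
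\item[(L)] The parameters $\eta$ and $\nu$ index centered probability laws with the given cumulants, whose moments of each order are bounded on $H$ and $N$. The noise has a density $f_\nu$. The vector \eqref{eq:model} then has a law $P_\theta$, the data have law $P_{\theta^*}$, and $L_n$ is the likelihood. We assume that $f=f_{\nu^*}$ satisfies $f^{1/2}\in W^{2,2}(\R^p)$ and $f^{1/4}\in W^{1,4}(\R^p)$, and that
\begin{equation}\label{eq:regular}
\Hel(f_\nu,f)\lesssim|\nu-\nu^*|\quad\forall\,\nu\in N\,,\qquad\Hel(P_\theta,P_{\theta^*})\lesssim|\theta-\theta^*|\quad\forall\,\theta\in\Theta_s\,.
\end{equation}
Here $\Hel$ is the $L^2$ distance between the square roots of the densities.
\end{itemize}
The \emph{marginal likelihood} is $Z_{m,n}\coloneqq\int L_n\,d\Pi$, and the \emph{posterior} is $L_n\,d\Pi/Z_{m,n}$. For $S\subset\Theta_m$ we put $\bar Z_n(S)\coloneqq\int_SL_n\,d\Pi/L_n(\theta^*)$.
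\end{definition}

Note that \eqref{eq:regular} concerns only the model with the true number of factors. Changes of loadings and of location are always Lipschitz for $\Hel$, because $f^{1/2}\in W^{1,2}$ and $\Hel^2$ is jointly convex. Hence (L) covers, for example, Gaussian noise with variances bounded away from zero, together with gamma factors or with any fixed factor law having all moments.

The next statement is a version of the usual testing and prior mass argument \cite{GGV00}.

\begin{proposition}\label{prop:transfer}
The following holds in both settings.
\begin{itemize}
\item[$(a)$] For every $D>0$ and all measurable sets $S_n\subset\Theta_m$,
\[
\bar Z_n(S_n)=O_P\Big(\sum_{i\ge0}4^{-iD}\vol\big(S_n\cap T(2^in^{-1/4})\big)\Big)\,.
\]
\item[$(b)$] Suppose that $S$ contains, for all small $t$, a set $S(t)$ of volume $\gtrsim t^{4\ell}$ on which $\varphi_m(\theta)-\varphi^*=O(t^2)$ in setting {\rm(Q)}, or $\Hel(P_\theta,P_{\theta^*})=O(t^2)$ in setting {\rm(L)}. Then $1/\bar Z_n(S)=O_P(n^{\ell})$.
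\end{itemize}
\end{proposition}

\begin{proof}
Put $\Delta=\sqrt n\,|\varphi_m(\theta)-\varphi^*|$. By Fubini's theorem and Markov's inequality, $(a)$ follows if there are events $\Omega_n$, of probability as close to one as we wish, with
\begin{equation}\label{eq:test}
\E\big[1_{\Omega_n}L_n(\theta)/L_n(\theta^*)\big]\lesssim(1+\Delta)^{-D}\,.
\end{equation}
In setting (Q) take $\Omega_n=\{\sqrt n\,|\widehat\varphi_n-\varphi^*|\le C\}$. On this event $\log(L_n(\theta)/L_n(\theta^*))=-\Delta^2/2+O(\Delta)$, which gives both \eqref{eq:test} and $(b)$.

In setting (L), let $\Omega_n$ be the event that the sample moments of orders $2,\dots,k$ are within $C/\sqrt n$ of those of $P_{\theta^*}$. The left side of \eqref{eq:test} is at most $P_\theta^n(\Omega_n)$. Moments and cumulants are polynomial functions of each other, so the moments of $P_\theta$ and $P_{\theta^*}$ are at distance $\asymp\Delta/\sqrt n$. Now \eqref{eq:test} follows from the Markov and Marcinkiewicz--Zygmund inequalities. For $(b)$, take $t=cn^{-1/4}$. For $\theta\in S(t)$, the total variation distance between $P_\theta^n$ and $P_{\theta^*}^n$ is at most $\sqrt n\Hel(P_\theta,P_{\theta^*})=O(c^2)$. The same holds for the average of $P_\theta^n$ over $S(t)$, whose likelihood ratio is $\bar Z_n(S(t))/\Pi(S(t))$. This ratio is therefore at least $1/2$ with probability $1-O(c^2)$, and $c$ is arbitrary.
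\end{proof}

\section{Main results}\label{sec:main}

Throughout this section we fix a factor family of order $k\ge3$. We first estimate the volume of the tube. The two statistical theorems are then deduced from this estimate and from its proof.

\begin{theorem}\label{thm:main}
Let $0\le s\le m<p$ and let $\theta^*\in\Theta_s$ be $m$-admissible. The learning coefficient of the $m$-factor model is
\begin{equation}\label{eq:ell}
\ell=\frac{d_s}{2}+\frac{p\,(m-s)}{4}\,.
\end{equation}
If $(s,m)\ne(0,p-1)$, its multiplicity is one. If $(s,m)=(0,p-1)$, then $t^{4\ell}\lesssim\vol T(t)\lesssim t^{4\ell}\log(1/t)^{p-1}$, and for the full $k$th-order model the multiplicity is $p$.
\end{theorem}

\begin{proof}
Put $h=m-s$ and $b=p-s$, so that $b\ge h+1$. Define $\ell$ by \eqref{eq:ell}, that is, $4\ell=2d_s+ph$. We abbreviate $\delta_j^{(r)}=\delta^{(r)}(\eta_j)$.

Let $S_0(t)$ be the set of parameters such that $\nu$ and the first $s$ pairs $(\lambda_j,\eta_j)$ are within $t^2$ of their true values, and $|\lambda_j|\le t$ for $j>s$. It has volume $\asymp t^{4\ell}$, and $\varphi_m-\varphi^*=O(t^2)$ on it. Hence $\vol T(t)\gtrsim t^{4\ell}$.

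We turn to the upper bound. Every $\theta\in T(t)$ satisfies
\begin{equation}\label{eq:tube}
\sum_{j=1}^m\delta_j^{(r)}\lambda_j^{\otimes r}=\sum_{i=1}^s\gamma_i^{(r)}(\lambda_i^*)^{\otimes r}+\sum_{l=1}^p\psi_l^{(r)}e_l^{\otimes r}+O(t^2)\qquad\forall\,r\in\{2,\dots,k\}\,,
\end{equation}
where the $\psi_l^{(r)}$ are the diagonal entries of $\sE^{(r)}(\nu^*)-\sE^{(r)}(\nu)$. Let $\psi_l=\max_r|\psi_l^{(r)}|$.

\medskip
\noindent{\bf Claim 1.} There is a set $I_0\subset[p]$ of $h$ indices such that $\psi_l=O(t^2)$ for all $l\notin I_0$.

\smallskip
For $d\ge2$, the $s+p$ tensors $(\lambda_i^*)^{\otimes d}$ and $e_l^{\otimes d}$ are linearly independent. Indeed, by (A1), for each $l$ there is a vector orthogonal to all $\lambda_i^*$ whose $l$th entry is nonzero. Contracting a linear relation with it shows that $e_l^{\otimes d}$ does not occur in the relation, and the $\lambda_i^*$ are independent.

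Let $z$ be a unit vector with $\Lambda^Tz=0$, and contract \eqref{eq:tube} once with $z$. For $r\ge3$, the independence just proved gives $\gamma_i^{(r)}\langle z,\lambda_i^*\rangle=O(t^2)$ and $\psi_l^{(r)}z_l=O(t^2)$. Using (A2), and then the case $r=2$, we get
\begin{equation}\label{eq:kernel}
\langle z,\lambda_i^*\rangle=O(t^2)\quad\forall\,i\in[s]\,,\qquad\psi_l\,z_l=O(t^2)\quad\forall\,l\in[p]\,.
\end{equation}
Let $I_1$ index the $h+1$ largest numbers $\psi_l$. By (A1), the vectors $\lambda_i^*$ and $e_l$, $l\in I_1$, are a basis of a space of dimension $m+1$, so we can choose $z$ in this space. Its inner product with one of the basis vectors is bounded away from zero. By \eqref{eq:kernel} this vector is some $e_l$ with $l\in I_1$, and then $\psi_l=O(t^2)$. This proves Claim 1.

\medskip
There are finitely many possibilities for $I_0$, so we fix one. Complete $\lambda_1^*,\dots,\lambda_s^*$ and the vectors $e_l$, $l\in I_0$, to a basis of $\R^p$, and write $\Lambda$ in this basis. This changes volumes by a constant factor. The first $s$ rows form a matrix $A=(a_{ij})\in\R^{s\times m}$ with columns $a_j$, and we call the other rows $v_1,\dots,v_b\in\R^m$. All of them are bounded. From now on, a \emph{form} is a homogeneous polynomial in $y_1,\dots,y_s$ with bounded coefficients. By Claim 1, for $2\le r\le k$ and $l\ne l'$, equation \eqref{eq:tube} gives
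\begin{align}
\sum_j\delta_j^{(r)}F(a_j)&=\sum_i\gamma_i^{(r)}F(e_i)+O(t^2)&&\text{for forms $F$ of degree $r$}\,,\label{eq:E1}\\
\sum_j\delta_j^{(r)}F(a_j)\,v_{lj}&=O(t^2)&&\text{for forms $F$ of degree $r-1$}\,,\label{eq:E2}\\
\langle v_l,v_{l'}\rangle&=O(t^2)\,.\label{eq:E3}
\end{align}
For a form $F$ of degree $r-2$, with $3\le r\le k$, define
\[
M_F\coloneqq\diag\big(\delta_j^{(r)}F(a_j)\big)_{j\in[m]}\,,\qquad D_F\coloneqq\diag\big(\gamma_i^{(r)}F(e_i)\big)_{i\in[s]}\,,\qquad R_F\coloneqq M_FA^T-A^TD_F\,.
\]
By \eqref{eq:E1} we have $AA^T=I+O(t^2)$ and $AM_FA^T=D_F+O(t^2)$. Together with \eqref{eq:E2}, this yields
\begin{equation}\label{eq:orth}
AR_F=O(t^2)\,,\qquad Av_l=O(t^2)\,,\qquad R_F^Tv_l=O(t^2)\,.
\end{equation}
Let $\sF$ be the set of monomials of degrees $1,\dots,k-2$. We set
\[
P\coloneqq\sum_{F\in\sF}R_F^TR_F\,,\quad Q\coloneqq\sum_{F\in\sF}R_FR_F^T\,,\quad\|z\|_R\coloneqq(z^TPz)^{1/2}\,,\quad\tau_\alpha\coloneqq\big(t^2+\ev_\alpha(Q)\big)^{1/2}\,.
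\]
These objects depend only on $(A,\eta)$. The $s\times s$ matrix $P$ will control the volume available to $(A,\eta)$, and the $m\times m$ matrix $Q$ the volume available to the rows $v_l$. The next claim compares them. If $s=0$, then $Q=0$ and Claims 2--4 are void.

\medskip
\noindent{\bf Claim 2.} For all $\alpha\in[s]$ we have $\ev_\alpha(P)\lesssim\tau_\alpha^2$.

\smallskip
By \eqref{eq:orth},
\[
R_F^TR_G=AM_FR_G+O(t^2)=AM_FM_GA^T-D_FD_G+O(t^2)\,.
\]
Diagonal matrices commute, so $R_F^TR_G-R_G^TR_F=O(t^2)$. Choose real symmetric matrices $c_F$, $F\in\sF$, with $c_F^2=I$ and $c_Fc_G=-c_Gc_F$ for $F\ne G$, that is, a representation of a Clifford algebra. Let $U=\sum_FR_F\otimes c_F$. For any ordering of $\sF$,
\[
U^TU=P\otimes I+\sum_{F<G}(R_F^TR_G-R_G^TR_F)\otimes c_Fc_G=P\otimes I+O(t^2)\,.
\]
On the other hand, $UU^T\preceq|\sF|\,Q\otimes I$ by the Cauchy--Schwarz inequality. Since $U^TU$ and $UU^T$ have the same nonzero eigenvalues, Weyl's inequalities give $\ev_\alpha(P)\le|\sF|\ev_\alpha(Q)+O(t^2)$. This proves Claim 2.

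\medskip
The eigenvectors of $P$ move with the parameter. We now replace them by vectors from a fixed finite set. Let $\sV\subset\R^s$ consist of $e_1,\dots,e_s$ and of the vectors
\[
g_I\coloneqq\sum_{i\in I}e_i/\gamma_i^{(3)}\,,\qquad\emptyset\ne I\subset\{i\in[s]:\gamma_i^{(3)}\ne0\}\,.
\]

\noindent{\bf Claim 3.} There is a basis $z^1,\dots,z^s$ of $\R^s$, contained in $\sV$, with $\|z^\alpha\|_R\lesssim\tau_\alpha$ for all $\alpha\in[s]$.

\smallskip
Fix $\alpha$, and call a bounded vector $z$ \emph{good} if $\|z\|_R\lesssim\tau_\alpha$. The implied constant will be enlarged a bounded number of times. Write $\hat z$ for the linear form $\langle z,\cdot\rangle$. We first show that
\begin{equation}\label{eq:closed}
\text{if $z$ and $z'$ are good and $F=\hat zF'$ with $\deg F'\le k-3$, then $D_Fz'$ is good.}
\end{equation}
The definitions give $R_{\hat zF'}\,y=R_{\hat yF'}\,z$ for all $y\in\R^s$, so the whole matrix $R_F$ is $O(\tau_\alpha)$. Moreover, $M_GR_F+R_GD_F=M_GM_FA^T-A^TD_GD_F$ is symmetric in $F$ and $G$. Therefore
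\[
R_GD_Fz'=M_FR_Gz'+R_FD_Gz'-M_GR_Fz'=O(\tau_\alpha)\qquad\forall\,G\in\sF\,,
\]
which is \eqref{eq:closed}.

By Claim 2, there is a subspace of dimension $s-\alpha+1$ all of whose unit vectors are good. Let $z$ be one of them, and let $\kappa>0$ be a small constant. Suppose that $|z_i|\ge\kappa$ and that $\gamma_i^{(r)}\ne0$ for some $r\ge4$. With $F'=y_i^{r-3}$, property \eqref{eq:closed} shows that $\gamma_i^{(r)}z_i^2e_i$ is good, so $e_i$ is good. Subtracting $z_ie_i$ from $z$ for all such $i$, we obtain a good vector $z'$. By (A2), $|z_i'|<\kappa$ whenever $\gamma_i^{(3)}=0$.

Put $\zeta_i=\gamma_i^{(3)}z_i'$. Repeated use of \eqref{eq:closed} with $F'=1$ shows that $(\pi(\zeta_i)z_i')_{i\in[s]}$ is good for every polynomial $\pi$ of degree less than $s$ with bounded coefficients. Divide the numbers $0,\zeta_1,\dots,\zeta_s$ into clusters by cutting at all gaps longer than $\kappa$. Let $I$ be the index set of a cluster that does not contain $0$. Consider the function equal to $1/\zeta$ on the complex discs of radius $\kappa/3$ around the $\zeta_i$ with $i\in I$, and to $0$ on the discs around the other $\zeta_i$. By Cauchy's formula, its divided differences at these nodes are bounded in terms of $\kappa$. So are the coefficients of its interpolation polynomial $\pi$. Hence $(\pi(\zeta_i)z_i')_i=g_I$ is good.

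Clusters have diameter at most $s\kappa$. Choosing a point $\zeta_I$ in each cluster not containing $0$, we get $z'=\sum_I\zeta_I\,g_I+O(\kappa)$, with a constant independent of $\kappa$. For $\kappa$ small enough, $z$ is thus at distance less than one from the span of the good elements of $\sV$. This span then has dimension at least $s-\alpha+1$. Choosing $z^s,z^{s-1},\dots,z^1$ in this order proves Claim 3.

\medskip
\noindent{\bf Claim 4.} Let $z^1,\dots,z^s\in\sV$ be a basis, and let $\sigma_1,\dots,\sigma_s>0$. The pairs $(A,\eta)$ that satisfy \eqref{eq:E1} and $\|z^\alpha\|_R\lesssim\sigma_\alpha t$ for all $\alpha$ form a set of volume
\[
\lesssim t^{2s(s+q)+sh}\prod_{\alpha=1}^s\sigma_\alpha^h\,.
\]

By \eqref{eq:E1}, $\sum_j\delta_j^{(r_i)}a_{ij}^{r_i-1}a_j=\gamma_i^{(r_i)}e_i+O(t^2)$ for all $i\in[s]$. The Cauchy--Binet formula gives a set $J\subset[m]$ of $s$ indices such that
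\begin{equation}\label{eq:J}
|\det(a_j)_{j\in J}|\gtrsim1\qquad\text{and}\qquad|\delta(\eta_j)|\gtrsim1\quad\forall\,j\in J\,.
\end{equation}
We may fix $J$. Consider the polynomial map
\[
\big(a_j,\delta_j^{(3)},\dots,\delta_j^{(k)}\big)_{j\in J}\longmapsto\Big(\sum_{j\in J}\delta_j^{(r)}a_j^{\otimes r}\Big)_{r=2}^k\,.
\]
It is an immersion wherever the $a_j$ are independent and each $j$ has some $\delta_j^{(r)}\neq0$ with $r\ge3$. To check this, we may assume that $J=[s]$ and $a_j=e_j$. For a tangent vector $(\dot a,\dot\delta)$ in the kernel, the entries of index $(j,\dots,j,i)$ with $i\ne j$ and $r\ge3$ give $\delta_j^{(r)}\dot a_{ij}=0$, so $\dot a_{ij}=0$. The diagonal entries give $\dot a_{jj}=0$ for $r=2$, and then $\dot\delta=0$.

The compact set defined by \eqref{eq:J} is therefore covered by finitely many balls on which the map is bi-Lipschitz. Since $\delta$ is bi-Lipschitz too, \eqref{eq:E1} implies that
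\begin{equation}\label{eq:pin}
\text{given $(a_j,\eta_j)_{j\notin J}$, the tuple $(a_j,\eta_j)_{j\in J}$ lies in a set of volume $O(t^{2s(s+q)})$.}
\end{equation}

Now fix $j\notin J$ and $\eta_j$. For each $z\in\sV$ there are an order $r\geq 3$ and a constant $c\ne0$ such that $D_Fz=cz$ for $F=\hat z^{\,r-2}$. Indeed, we take $r=r_i$ for $e_i$, and $r=3$ for $g_I$. With $z=z^\alpha$ and $x=\langle z,a_j\rangle$, the $j$th entry of $R_Fz$ is
\[
x\,\big(\delta_j^{(r)}x^{r-2}-c\big)=O(\sigma_\alpha t)\,.
\]
If $|\delta_j^{(r)}x^{r-2}|\le|c|/2$, then $x=O(\sigma_\alpha t)$. Otherwise both $|x|$ and $|\delta_j^{(r)}|$ are $\gtrsim1$, because they are bounded above. In that case $\delta_j^{(r)}x^{r-2}=c+O(\sigma_\alpha t)$, and the derivative of the left side is bounded away from zero. So $x$ lies in a set of length $O(\sigma_\alpha t)$ that does not depend on the other columns. As the $z^\alpha$ are a basis, $(a_j,\eta_j)$ lies in a fixed set of volume $O(t^s\prod_\alpha\sigma_\alpha)$. There are $h$ indices $j\notin J$, so Claim 4 follows from \eqref{eq:pin}.

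\medskip
Next we fix $(A,\eta)$ and integrate over the rows $v_l$. The space $\ker A$ has dimension $h$. Let $t\,w_l$ be the orthogonal projection of $v_l$ onto $\ker A$, and let $t^2K$ be the restriction of the quadratic form $Q$ to $\ker A$. By \eqref{eq:E3} and \eqref{eq:orth},
\begin{equation}\label{eq:w}
v_l-t\,w_l=O(t^2)\,,\qquad w_l^TKw_l\lesssim1\,,\qquad|\langle w_l,w_{l'}\rangle|\lesssim1\quad(l\ne l')\,.
\end{equation}
The block matrix $(R_F)_{F\in\sF}$ is within $O(t^2)$ of its projection onto $\ker A$. Comparing singular values, and putting $\ev_\alpha(K)=0$ for $\alpha>h$, we get
\begin{equation}\label{eq:K}
\ev_\alpha(Q)^{1/2}=t\ev_\alpha(K)^{1/2}+O(t^2)\,,\qquad\text{hence}\qquad\det(I+K)^{1/2}\gtrsim\prod_{\alpha=1}^s\frac{\tau_\alpha}t\,.
\end{equation}

\noindent{\bf Claim 5.} Let $\rho_1\ge\dots\ge\rho_b\ge1$. The tuples $(v_1,\dots,v_b)$ that satisfy \eqref{eq:w} and $\rho_l\le\max\{1,|w_l|\}<2\rho_l$ for all $l$ form a set of volume
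\[
\lesssim t^{(2s+h)b}\prod_{l=1}^b\rho_l^{\,h+1-b}\det(I+\rho_l^2K)^{-1/2}\,.
\]

The components orthogonal to $\ker A$ and the rescaling by $t$ account for the power of $t$. Fix $w_1,\dots,w_{l-1}$, and for $i\le l$ put $K_i=\rho_l^{-2}I+K+\sum_{i'<i}w_{i'}w_{i'}^T$. Then $w_l^TK_lw_l\lesssim1$, so $w_l$ lies in a set of volume $\lesssim(\det K_l)^{-1/2}$. For $i<l$ we have $w_i^TK_iw_i\lesssim\rho_i^2/\rho_l^2$. If $\rho_i>1$, it follows that
\[
\frac{\det K_{i+1}}{\det K_i}=1+w_i^TK_i^{-1}w_i\ge\frac{|w_i|^4}{w_i^TK_iw_i}\gtrsim\rho_i^2\rho_l^2\,.
\]
If $\rho_i=1$, then $\rho_l=1$ and the same lower bound is trivial. Since $\det K_1=\rho_l^{-2h}\det(I+\rho_l^2K)$, the volume available to $w_l$ is
\[
\lesssim\rho_l^h\det(I+\rho_l^2K)^{-1/2}\prod_{i<l}(\rho_i\rho_l)^{-1}\,.
\]
Taking the product over $l$ proves Claim 5.

\medskip
We now combine the claims. Let $\sigma_1\ge\dots\ge\sigma_s\geq1$ and $\rho_1\ge\dots\ge\rho_b\geq1$ be powers of two. The \emph{cell} $\sC(\sigma,\rho)$ is the part of $T(t)$ where $\sigma_\alpha\le\tau_\alpha/t<2\sigma_\alpha$ for all $\alpha\in[s]$ and, after a permutation of the rows $v_l$, the inequalities of Claim 5 hold. The cells cover $T(t)$. Given $(\Lambda,\eta)$, the parameter $\nu$ lies in a set of volume $O(t^{2q_0})$. Moreover,
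\[
2q_0+2s(s+q)+sh+(2s+h)b=2d_s+ph=4\ell\,.
\]
So Claims 3, 4, 5 and \eqref{eq:K} give
\begin{equation}\label{eq:cell1}
\vol\sC(\sigma,\rho)\lesssim t^{4\ell}\prod_\alpha\sigma_\alpha^{h-b}\prod_l\rho_l^{\,h+1-b}\,.
\end{equation}

Assume that $(s,m)\ne(0,p-1)$. We show that
\begin{equation}\label{eq:cell2}
\vol\sC(\sigma,\rho)\lesssim t^{4\ell}\,\rho_1^{-1/2}\prod_\alpha\sigma_\alpha^{-1}\,.
\end{equation}
This follows from \eqref{eq:cell1} if $b\ge h+2$, and also if $h=0$, since then $\rho_1=1$. In the remaining case $s,h\ge1$, and we divide the cell into two parts. Where $\ev_1(K)\ge1/\rho_1$, we have
\[
\frac{\det(I+\rho_1^2K)}{\det(I+K)}\ge\frac{1+\rho_1^2\ev_1(K)}{1+\ev_1(K)}\ge\rho_1\,,
\]
and Claim 5 supplies the factor $\rho_1^{-1/2}$. Where $\ev_1(K)<1/\rho_1$, equation \eqref{eq:K} and the bound $\rho_1\lesssim1/t$ give $R_F=O(t\rho_1^{-1/2})$ for all $F\in\sF$. We then apply Claim 4 to the basis $e_1,\dots,e_s$, with $\rho_1^{-1/2}$ in place of each $\sigma_\alpha$. It supplies the factor $\rho_1^{-sh/2}\le\rho_1^{-1/2}$. This proves \eqref{eq:cell2}. For a given $\rho_1$ there are at most $(1+\log_2\rho_1)^{b-1}$ choices of $\rho$. The sum of \eqref{eq:cell2} over all cells therefore converges, and $\vol T(t)\lesssim t^{4\ell}$.

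Finally let $(s,m)=(0,p-1)$. By \eqref{eq:cell1} each cell has volume $O(t^{4\ell})$. In a nonempty cell $\rho_1\lesssim1/t$. Also $\rho_p\lesssim1$, because the Gram matrix of $w_1,\dots,w_p\in\R^{p-1}$ is singular and has bounded off-diagonal entries. So there are $O(\log(1/t)^{p-1})$ nonempty cells, which gives the upper bound.

To see that it is attained for the full model, take powers of two with $t^{-1/3}\ge\rho_1\ge\dots\ge\rho_p=1$. We choose the rows $t\,w_l$ of $\Lambda$ one after another. Given $w_1,\dots,w_{l-1}$, take an orthonormal basis of $\R^m$ in which each $w_i$ involves only the first $i$ coordinates. For $i<l$, let the $i$th coordinate of $w_l$ be at most $1/(2p\rho_i)$ in absolute value. Let the other coordinates, if there are any, form a vector of norm between $\rho_l$ and $3\rho_l/2$. Then $\langle w_l,w_i\rangle=O(1)$ for $i<l$, and the tuples obtained have volume
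\begin{equation}\label{eq:rows}
\gtrsim\prod_{l=1}^p\Big(\rho_l^{\,m-l+1}\prod_{i<l}\rho_i^{-1}\Big)=\prod_{l=1}^p\rho_l^{\,m+1-p}\,,
\end{equation}
which equals one. The off-diagonal entries of $\Lambda\Lambda^T$ are $O(t^2)$. So are the contributions of the factors to the cumulants of order $r\ge3$, because $\Lambda=O(t^{2/3})$. The free noise variances absorb the diagonal of $\Lambda\Lambda^T$. We obtain $\asymp\log(1/t)^{p-1}$ disjoint sets of volume $\gtrsim t^{4\ell}$ on which $\varphi_m-\varphi^*=O(t^2)$, and the theorem follows.
\end{proof}

\begin{remark}
The hypothesis $m<p$ cannot be dropped. Take the full model with $s=0$ and $m\ge p$. The last construction now works with all $\rho_l\asymp t^{-1/3}$, and \eqref{eq:rows} shows that the learning coefficient is smaller than \eqref{eq:ell} by at least $p(m+1-p)/12$. We do not determine its value for $m\ge p$.
\end{remark}

\begin{example}
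For the full $k$th-order model, \eqref{eq:ell} reads
\[
\ell=\frac{2(k-1)p+2(k-2)s+p(m+s)}4\,.
\]
Table \ref{tab:values} lists the values for $p=5$ and $k=4$. The BIC uses the diagonal entry of each row, whatever the true number of factors is.
\end{example}

\begin{table}[ht]
\renewcommand*{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|c|c}
 & $s=0$ & $s=1$ & $s=2$ & $s=3$ & $s=4$\\\hline
$m=1$ & $8.75$ & $11$ & & &\\\hline
$m=2$ & $10$ & $12.25$ & $14.5$ & &\\\hline
$m=3$ & $11.25$ & $13.5$ & $15.75$ & $18$ &\\\hline
$m=4$ & $12.5$ & $14.75$ & $17$ & $19.25$ & $21.5$
\end{tabular}
\vspace{5pt}
\caption{Learning coefficients of the full fourth-order model with five observed variables. The multiplicity is five for $(s,m)=(0,4)$, and one otherwise.}\label{tab:values}
\end{table}

\begin{theorem}\label{thm:evidence}
Let $0\le s\le m<p$, let $\theta^*$ be $m$-admissible, and assume {\rm(Q)} or {\rm(L)}. If $(s,m)\ne(0,p-1)$, then
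\[
\log Z_{m,n}=\log L_n(\theta^*)-\Big(\frac{d_s}2+\frac{p\,(m-s)}4\Big)\log n+O_P(1)\,.
\]
If $(s,m)=(0,p-1)$, the same holds with remainder $O_P(\log\log n)$. Among the models with $0,1,\dots,m$ factors, the one with $s$ factors has the largest marginal likelihood with probability tending to one.
\end{theorem}

For setting (L) we need to know that a centered perturbation of size $t$ moves the law of $X$ by only $O(t^2)$.

\begin{proposition}\label{prop:hellinger}
Let $\varepsilon$ have a density $f$ with $f^{1/2}\in W^{2,2}(\R^p)$ and $f^{1/4}\in W^{1,4}(\R^p)$. Let the pair of random vectors $(U,V)$ be independent of $\varepsilon$, with $\E[V\mid U]=0$. Then the laws of $U+V+\varepsilon$ and $U+\varepsilon$ are at distance $\Hel\lesssim(\E|V|^4)^{1/2}$, with a constant depending only on $f$.
\end{proposition}

\begin{proof}
Since $\Hel^2$ is jointly convex, we may condition on $U$ and assume $U=0$. Put $g(x)=f^{1/4}(x-V)$, and define $\tilde g$ in the same way from an independent copy $\tilde V$ of $V$. The density of $V+\varepsilon$ is $\E g^4$. Taylor's formula in $L^2$ and $\E V=0$ give $\|\E g^2-f^{1/2}\|_2\lesssim\E|V|^2$. By the Cauchy--Schwarz inequality,
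\[
\E g^4-(\E g^2)^2=\tfrac12\,\E\big[(g-\tilde g)^2(g+\tilde g)^2\big]\le2\,\big(\E(g-\tilde g)^4\big)^{1/2}(\E g^4)^{1/2}\,.
\]
Hence $0\le(\E g^4)^{1/2}-\E g^2\le2(\E(g-\tilde g)^4)^{1/2}$. The squared $L^2$ norm of the right side is at most $4\,\|\nabla f^{1/4}\|_4^4\;\E|V-\tilde V|^4$, and the triangle inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:evidence}]
The upper bound on $Z_{m,n}$ follows from Theorem \ref{thm:main} and Proposition \ref{prop:transfer}$(a)$ with $D=2\ell+1$. For the lower bound we apply Proposition \ref{prop:transfer}$(b)$ to the sets $S_0(t)$. In setting (L), a law $P_\theta$ with $\theta\in S_0(t)$ is joined to $P_{\theta^*}$ in three steps. We replace $\nu$ by $\nu^*$, we remove $V=\sum_{j>s}\lambda_jY_j$, and we move the remaining parameters to $\theta^*$. By \eqref{eq:regular} and Proposition \ref{prop:hellinger}, each step has length $O(t^2)$ for $\Hel$.

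The point $\theta^*$ is also $m'$-admissible for $s\le m'\le m$, so $Z_{m',n}/Z_{s,n}\to0$ in probability when $m'>s$. Let $m'<s$ and suppose that $\varphi_{m'}(\theta)=\varphi^*$. The argument for \eqref{eq:kernel} gives $\ker\Lambda^T\subset\ker(\Lambda^*)^T$, which is impossible since $\Lambda$ has rank less than $s$. By compactness, the tube of the $m'$-factor model is empty for small $t$. Proposition \ref{prop:transfer}$(a)$ then shows that $Z_{m',n}/L_n(\theta^*)=O_P(n^{-D/2})$ for every $D$.
\end{proof}

The set $S_0(t)$, where the redundant factors are nearly absent, already has the volume of the whole tube when $(s,m)\neq(0,p-1)$, up to a constant. We now decide whether other configurations do as well.

\begin{definition}\label{def:divisible}
For $i\in[s]$, let $W_i$ be the set of squares $\omega^2$, with $0<|\omega|\le1$, for which some $\eta\in H$ satisfies
\begin{equation}\label{eq:root}
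\delta^{(r)}(\eta)\,\omega^{r-2}=\gamma_i^{(r)}\qquad\forall\,r\in\{3,\dots,k\}\,.
\end{equation}
The $i$th true factor is \emph{divisible} in the $m$-factor model if $q=1$ and, for some $c$ with $2\le c\le m-s+1$, the set $\{u\in(W_i)^c:u_1+\dots+u_c=1\}$ has positive $(c-1)$-dimensional measure.
\end{definition}

Equation \eqref{eq:root} says that $\omega$ times a factor of shape $\eta$ has $\omega^2$ times the cumulants of the $i$th true factor. In other words, it is a convolution root of that factor up to order $k$. By (A2), $W_i$ is a compact subset of $(0,1]$.

\begin{theorem}\label{thm:posterior}
Let $0\le s<m<p$ with $(s,m)\ne(0,p-1)$, let $\theta^*$ be $m$-admissible, and assume {\rm(Q)} or {\rm(L)}. Let $\beta_n\to\infty$.
\begin{enumerate}
\item[$(i)$] The posterior probability that all columns of $\Lambda$ are within $\beta_nn^{-1/4}$ of $\{0\}\cup\R\lambda_1^*\cup\dots\cup\R\lambda_s^*$ tends to one in probability.
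\item[$(ii)$] Suppose that no true factor is divisible, which is always the case if $q\ne1$. Then the posterior probability that at least $m-s$ columns have norm at most $\beta_nn^{-1/4}$ tends to one in probability.
\item[$(iii)$] Suppose that some true factor is divisible. In setting {\rm(L)}, suppose also that the factor laws form a convolution family. Then there is $c_0>0$ such that the posterior probability that at least $s+1$ columns have norm at least $c_0$ is bounded away from zero in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem \ref{thm:main}. For $(i)$ and $(ii)$, let $S_n$ be the set where the stated property fails. By Theorem \ref{thm:evidence}, Proposition \ref{prop:transfer}$(a)$ and dominated convergence, it suffices to show that $\vol(S_n\cap T(t))=o(t^{4\ell})$ when $t$ is a fixed multiple of $n^{-1/4}$. By \eqref{eq:cell2}, the cells outside a large enough finite collection have total volume at most an arbitrarily small multiple of $t^{4\ell}$. So we may work in a single cell, and let the constants depend on it. There $R_F=O(t)$ and $v_l=O(t)$ for all $F\in\sF$ and $l\in[b]$.

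The entries of $R_F$ for $F=y_i^{r-2}$ give, for all $j\in[m]$, $3\le r\le k$ and $i'\ne i$,
\[
a_{ij}\big(\delta_j^{(r)}a_{ij}^{r-2}-\gamma_i^{(r)}\big)=O(t)\,,\qquad\delta_j^{(r)}a_{ij}^{r-2}\,a_{i'j}=O(t)\,.
\]
If $|\delta_j^{(r_i)}a_{ij}^{r_i-2}|\le|\gamma_i^{(r_i)}|/2$ for all $i$, then $\lambda_j=O(t)$, and we call the column $j$ \emph{empty}. Otherwise there is an index $i$ with $|a_{ij}|\gtrsim1$ and
\begin{equation}\label{eq:piece}
\lambda_j=a_{ij}\lambda_i^*+O(t)\,,\qquad\delta_j^{(r)}=\gamma_i^{(r)}a_{ij}^{2-r}+O(t)\quad\forall\,r\in\{3,\dots,k\}\,,
\end{equation}
and we call the column a \emph{piece} of the $i$th true factor. This proves $(i)$.

For $(ii)$, note that the set $J$ in \eqref{eq:J} consists of one piece of each true factor. For large $n$, at each point of $S_n$ in the cell some true factor $i$ has $c$ pieces, with $2\le c\le h+1$. We may fix $J$ and the type of each column. By \eqref{eq:pin} and Claim 5, it is enough to show that $(a_j,\eta_j)_{j\notin J}$ lies in a set of volume $o(t^{sh})$. An empty column ranges over a set of volume $O(t^s)$. By \eqref{eq:piece}, a piece ranges over a set of volume $O(t^{s-1+q})$ once its large entry is fixed. This settles the case $q\ge2$.

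In addition, the squares of the large entries of the $c$ pieces add up to $1+O(t^2)$, because $AA^T=I+O(t^2)$. If $q=0$, then $\delta_j^{(r)}=\gamma_i^{(r)}$, and \eqref{eq:piece} forces each square to be $1+O(t)$. This is impossible for $c\ge2$. If $q=1$, then by compactness the vector of squares lies within $o(1)$ of $\{u\in(W_i)^c:\sum_ju_j=1\}$. This compact set has $(c-1)$-dimensional measure zero by assumption. So the large entries of the $c-1$ pieces outside $J$ range over a set of volume $o(1)$, and $(ii)$ follows.

For $(iii)$, let $i$ and $c$ be as in Definition \ref{def:divisible}. Let $W_i^\pm$ be the set of $u\in W_i$ for which \eqref{eq:root} has a solution $\eta$ with $\omega=\pm\sqrt u$. On each of these two sets, the solution is a bi-Lipschitz function of $u$. For a suitable choice of $c$ signs, the convolution of the indicator functions of the corresponding sets $W_i^\pm$ is positive at $1$. It is also continuous. So the tuples $(\eta_1,\dots,\eta_c)$ of solutions with $|\sum_ju_j-1|\le t^2$ have volume $\gtrsim t^2$. To each such tuple we attach the loadings
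\[
\lambda_j=\omega_j(\lambda_i^*+x_j)\,,\qquad x_j\in\R^p\,,\quad|x_j|\le t\,,\quad\Big|\sum_{j=1}^cu_jx_j\Big|\le t^2\,,
\]
which fill a volume $\gtrsim t^{p(c-1)+2p}$. For $2\le r\le k$, equation \eqref{eq:root} gives
\[
\sum_{j=1}^c\delta^{(r)}(\eta_j)\,\lambda_j^{\otimes r}=\gamma_i^{(r)}\sum_{j=1}^cu_j(\lambda_i^*+x_j)^{\otimes r}=\gamma_i^{(r)}(\lambda_i^*)^{\otimes r}+O(t^2)\,.
\]
We treat the other $s-1$ true factors, the remaining $h-c+1$ columns and the noise as in $S_0(t)$. Since $q=1$, the resulting set $S(t)$ has volume $\gtrsim t^{4\ell}$. On it $\varphi_m-\varphi^*=O(t^2)$, and $s+c-1$ columns have norm at least some constant $c_0>0$. In setting (Q), we conclude by Proposition \ref{prop:transfer}$(b)$ and Theorem \ref{thm:evidence}.

In setting (L) we must also bound $\Hel(P_\theta,P_{\theta^*})$ on $S(t)$. For a convolution family we may take all signs positive, and then $\eta_j=u_j\eta_i^*$. Let $\xi^{(1)},\dots,\xi^{(c)}$ be consecutive increments of the L\'evy process, of durations $\eta_1,\dots,\eta_c$, and let $\bar\xi$ be their sum. Put $\bar\eta=\sum_j\eta_j$ and $\bar x=\sum_j\eta_jx_j/\bar\eta$. The $c$ pieces contribute to $X$ the vector
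\[
(\eta_i^*)^{-1/2}(\lambda_i^*+\bar x)\,\bar\xi+(\eta_i^*)^{-1/2}\sum_{j=1}^c(x_j-\bar x)\,\xi^{(j)}\,.
\]
The first term is a single factor of the family, with shape and loading within $O(t^2)$ of $\eta_i^*$ and $\lambda_i^*$. The second term has fourth moment $O(t^4)$. Its conditional mean given $\bar\xi$ is zero, because the increments of an integrable L\'evy process satisfy $\E[\xi^{(j)}\mid\bar\xi]=\eta_j\bar\xi/\bar\eta$. Let $V$ be the sum of this second term and of the factors with loadings of size $t$. The three steps in the proof of Theorem \ref{thm:evidence} now give $\Hel(P_\theta,P_{\theta^*})=O(t^2)$, as required.
\end{proof}

\begin{example}
We apply Theorem \ref{thm:posterior} to the families of Example \ref{ex:families}. For a fixed factor law, and for the full model of any order $k\ge4$, the redundant factors are emptied. For the full third-order model, $H$ is a set of skewness values, and the $i$th true factor is divisible as soon as $\sqrt2\,\gamma_i^{(3)}$ is an interior point of $H$. For a convolution family we have $W_i=[\min H/\eta_i^*,1]$, so the factor is divisible exactly when $\eta_i^*>2\min H$.

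In particular, for gamma factors and Gaussian noise, the actual posterior empties the redundant factors if and only if no true shape exceeds twice the smallest shape allowed by the prior. When one does, counting the nonnegligible columns of a posterior draw overestimates the number of factors with nonvanishing probability. Comparing marginal likelihoods remains consistent by Theorem \ref{thm:evidence}.
\end{example}

\end{document}
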